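\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Ubin}{\mathcal{U}_{\mathsf{Binomial}}}
\newcommand{\Cov}{\mathsf{Cov}}
\DeclareMathOperator{\logit}{logit}

\title{A Short Proof of the Symmetrized KL Upper Bound for the Binomial Channel with Ligand Receptors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the capacity upper bound of Aminian, Mirmohseni, Nasiri Kenari and Fekri for a Binomial channel with an increasing concave binding function, under peak and average constraints. Their proof maximizes a symmetrized Kullback-Leibler (KL) divergence through a reduction to binary inputs. We obtain the bound from one pointwise inequality, with no optimization over input distributions. Their theorem also asserts that the bound equals the maximum of the divergence. We show that this clause is false whenever the binding probabilities at zero and at peak input are distinct and lie strictly between $0$ and $1$. In that case the same proof gives a strictly smaller bound. Finally, for the ligand receptor binding function with positive environment noise, we determine the true maximum and show that on-off keying with a suitable amplitude attains it.
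\end{abstract}

\section{Introduction}
A receiver in molecular communication (MC) can estimate a concentration by counting its bound receptors. If the receptors act independently, the count is Binomial, with a success probability set by the concentration. Without input constraints, the capacity of the Binomial channel is known asymptotically \cite{xie}, can be computed numerically \cite{komninakis}, and has explicit bounds for a finite number of trials \cite{zieder,favano}.

For peak and average constraints, Aminian, Mirmohseni, Nasiri Kenari and Fekri gave a closed-form upper bound in \cite[Theorem~1]{source}, restated in \cite{journal}. It rests on the method of \cite{poisson}, where mutual information is bounded by a symmetrized KL divergence, namely the sum of mutual and lautum information \cite{lautum}. The proof in \cite{source} first writes this divergence as a covariance. It then restricts attention to binary inputs, takes the optimal mass points from the analysis of the Poisson channel in \cite{poisson}, and optimizes their weights. The maximization is not a concave problem in general, and an iterative algorithm for finite alphabets is proposed in \cite{chen}.

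Covariances of bounded random variables have also been studied in their own right, notably by Gr\"uss \cite{gruss} and, for variances, by Bhatia and Davis \cite{bhatia}. The closest result to the estimate we need is that of H\"ossjer and Sj\"olander \cite[Theorem~1]{hossjer}, who find the sharp bounds for given means by passing to binary pairs and solving a linear program. Our covariance estimate follows from theirs, and we do not claim it as a new inequality. We derive it in one line, in the pointwise manner of the Bhatia-Davis inequality, and observe that it makes the optimization in \cite{source} unnecessary.

This paper contributes the following.
\begin{itemize}
\item For increasing concave binding functions, we give a short, self-contained proof of the covariance formula and the capacity bound of \cite{source} (Theorem~\ref{thm:main}). Beyond the nonnegativity of the KL divergence, it uses only $S-s\le(1-s)S$ for $S,s\in[0,1]$ and Jensen's inequality.
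\item One clause of the published theorem cannot be proved, because it is false. The closed form is stated there to \emph{equal} the maximum of the divergence, but it is strictly larger whenever the extreme binding probabilities are distinct and lie in $(0,1)$. We give a smaller closed form, which is the exact maximum of the relaxed problem considered in the proof in \cite{source} (Corollary~\ref{cor:sharp}).
\item For the ligand receptor binding function with positive noise, we find the exact maximum under the original constraints, as a maximum over one real variable (Theorem~\ref{thm:exact}). We have not found this result in the literature. It is not needed for Theorem~\ref{thm:main}.
\end{itemize}

Information is measured in nats. Section~\ref{sec:model} fixes the model, and Section~\ref{sec:upper} states the upper bound. Section~\ref{sec:exact} treats the exact maximum, and Section~\ref{sec:num} gives a numerical example. The proofs are in the appendices.

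\section{System Model}\label{sec:model}
We use the model of \cite{source}. The receiver has $M=nN\ge1$ receptors, with $N$ on each of $n$ bacteria. The input is a concentration $X\ge0$, and the environment adds a constant concentration $A_{ne}\ge0$. As in \cite{source}, the binding function $f:[0,\infty)\to[0,1]$ is increasing (not necessarily strictly) and concave. For ligand receptors it is
\begin{equation}\label{eq:ligand}
f(z)=\frac{z}{z+K},\qquad K=\frac{\kappa}{\gamma}>0,
\end{equation}
where $\kappa$ is the dissociation rate and $\gamma$ is the input gain. We assume \eqref{eq:ligand} only where we say so. With $\logit u=\log\frac{u}{1-u}$, put
\[
F=f(X+A_{ne}),\qquad L=\logit F .
\]
The output $Y$ is the number of bound receptors:
\begin{equation}\label{eq:channel}
p(y|X)=\binom{M}{y}F^y(1-F)^{M-y},\qquad y\in\{0,\dots,M\}.
\end{equation}

\subsection{Capacity and input constraints}
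Fix a peak $A>0$ and an average $\alpha\in[0,A]$, and let
\[
C=\sup_{0\le X\le A,\ \E[X]=\alpha} I(X;Y).
\]
The bounds are expressed through the quantities
\[
a=f(A_{ne}),\qquad c=f(\alpha+A_{ne}),\qquad b=f(A+A_{ne}),\qquad \Delta=\logit b-\logit a .
\]
Thus $a\le c\le b$. The quantity $\Delta$ is called $E$ in \cite{source}.

\section{Capacity Upper Bound}\label{sec:upper}
Following \cite{poisson}, define
\[
\U=D\big(p(x,y)\,\|\,p(x)p(y)\big)+D\big(p(x)p(y)\,\|\,p(x,y)\big),
\qquad
\Ubin=\sup_{0\le X\le A,\ \E[X]=\alpha}\U .
\]
The first divergence is $I(X;Y)$ and the second is nonnegative. Hence $I(X;Y)\le\U$ and $C\le\Ubin$.

We write $\Cov(F,L)=\E[(F-\E[F])L]$, with $0\cdot\infty=0$. This is the usual covariance when $L$ is integrable. Let $\psi$ be the nondecreasing function
\[
\psi(u)=\max_{0\le s\le u}s(1-s)=
\begin{cases}u(1-u),&0\le u<1/2,\\ 1/4,&u\ge1/2.\end{cases}
\]
The next theorem is proved in Appendix~\ref{app:main}.

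\begin{theorem}\label{thm:main}
Consider the channel \eqref{eq:channel} with $f$ increasing and concave.
\begin{enumerate}
\item[(i)] For every input distribution,
\begin{equation}\label{eq:cov}
I(X;Y)\le\U=M\,\Cov(F,L).
\end{equation}
\item[(ii)] Suppose $0<a\le b<1$, and let $0\le r\le a$ with $r<b$. Every input with $0\le X\le A$ and $\E[X]\le\alpha$ satisfies
\begin{equation}\label{eq:Br}
\U\le B(r):=M\Delta\,(b-r)\,\psi\Big(\frac{c-r}{b-r}\Big).
\end{equation}
In particular,
\begin{equation}\label{eq:B0}
C\le\Ubin\le B(0)=M
\begin{cases}
\dfrac{c}{b}\,(b-c)\,\Delta,& c<b/2,\\[2mm]
\dfrac{b}{4}\,\Delta,& c\ge b/2.
\end{cases}
\end{equation}
\end{enumerate}
\end{theorem}

Formula \eqref{eq:cov} and the expression $B(0)$ are exactly those of \cite[Theorem~1]{source}.

\begin{remark}
The parameters excluded from (ii) are trivial. If $a=b$, then $Y$ is independent of $X$, and if $\alpha=0$, then $X=0$. In both cases $\U=0$. Otherwise $a<b$ and $c\ge\alpha b/A>0$ by concavity. If moreover $a=0$ or $b=1$, then $\Delta=B(0)=\infty$. So \eqref{eq:B0} holds in these cases as well.
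\end{remark}

\section{Exact Value of the KL Bound}\label{sec:exact}
It is stated in \cite{source} that $\Ubin=B(0)$. The proof there works with the relaxed constraint $\E[F]\le c$ and evaluates an input on $\{0,A\}$. If $P(X=A)=q$, such an input has
\begin{equation}\label{eq:binary}
\U=M\Delta\,(b-a)\,q(1-q),
\end{equation}
by \eqref{eq:cov}. The value used in \cite{source} has $b$ in place of $b-a$, which omits the binding probability due to noise alone. Taking $r=a$ in Theorem~\ref{thm:main} restores it, as we verify in Appendix~\ref{app:sharp}.

\begin{corollary}\label{cor:sharp}
Let $f$ be increasing and concave, with $0<a<b<1$. Then
\begin{equation}\label{eq:gap}
\Ubin\le B(a)\le\Big(1-\frac ab\Big)B(0)<B(0).
\end{equation}
Moreover, $B(a)$ is the maximum of $\U$ over inputs on $[0,A]$ with $\E[F]\le c$. If $\alpha\ge A/2$, it is also the maximum over inputs on $[0,A]$ with $\E[X]\le\alpha$. If $\alpha=A/2$, then $\Ubin=B(a)$.
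\end{corollary}

For ligand receptors, we can determine $\Ubin$ for every $\alpha>0$. The proof, in Appendix~\ref{app:exact}, keeps the term that the proof of Theorem~\ref{thm:main} discards.

\begin{theorem}\label{thm:exact}
Let $f$ be given by \eqref{eq:ligand}, let $A_{ne}>0$ and $0<\alpha\le A$, and put $d=A_{ne}+K$. Then
\begin{equation}\label{eq:exact}
\Ubin=\frac{MK\alpha}{d}\,\max_{\alpha\le t\le A}\ \frac{1-\alpha/t}{t+d}\,\log\Big(1+\frac{t}{A_{ne}}\Big).
\end{equation}
If $t$ is a maximizer, the input with $P(X=t)=\alpha/t$ and $P(X=0)=1-\alpha/t$ attains $\Ubin$.
\end{theorem}

The function maximized in \eqref{eq:exact} is positive for $t>\alpha$ and tends to zero as $t\to\infty$. Hence, with the other parameters fixed, the best amplitude lies strictly below the peak once $A$ is large enough.

\section{Numerical Example}\label{sec:num}
For the function \eqref{eq:ligand} with $A_{ne}>0$ and $\alpha=A/2$, both $B(0)$ and $B(a)$ have $\psi=1/4$. Corollary~\ref{cor:sharp} then gives
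\[
\frac{B(0)}{\Ubin}=\frac{b}{b-a}=\Big(1+\frac{A_{ne}}{A}\Big)\Big(1+\frac{A_{ne}}{K}\Big),
\]
which is unbounded as the noise grows. Take $M=80$, $K=250$, $A=80$ and $\alpha=40$, as in \cite{source}, and let $A_{ne}=250$. Then $a=1/2$, $b=33/58$ and $\Delta=\log1.32$. This gives $B(0)\approx3.159$, while $\Ubin=B(a)\approx0.383$.

\section{Conclusion}
For increasing concave binding functions, the capacity bound of \cite{source} follows from a pointwise inequality, without locating an optimal input. When $0<a<b<1$, the published expression strictly exceeds the maximum of the symmetrized KL divergence, and the same proof improves it. For ligand receptors with positive noise, on-off keying attains that maximum.

\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\emph{Part (i).} We condense the cancellation used in \cite{source}. Let $m=\E[F]$, and suppose first that $0<F<1$ almost surely. By definition,
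\[
\U=\E\sum_{y}\big(p(y|X)-p(y)\big)\log\frac{p(y|X)}{p(y)},
\qquad
\log\frac{p(y|X)}{p(y)}=yL+M\log(1-F)+\log\frac{\binom My}{p(y)} .
\]
In the sum over $y$, the first of the three terms contributes $M(F-m)L$. The second does not depend on $y$, so it contributes zero. The third contributes a bounded variable of mean zero, since $\E[p(y|X)]=p(y)$. This proves \eqref{eq:cov}.

Now suppose that the event $F\in\{0,1\}$ has positive probability. If $m\in\{0,1\}$, then $F$ and $Y$ are constant, and $\U=0=\Cov(F,L)$. Otherwise $Y$ is not constant, while $p(\cdot|X)$ is a point mass on that event, so $\U=\infty$. Also $(F-m)L$ equals $+\infty$ on that event and is always at least $(F-m)\logit m$, so $\Cov(F,L)=\infty$.

\emph{Part (ii).} Put
\[
S=\frac{F-r}{b-r}\in[0,1],\qquad T=L-\logit a\in[0,\Delta],\qquad s=\E[S].
\]
We have
\begin{equation}\label{eq:split}
S-s=(1-s)S-s(1-S)\le(1-s)S .
\end{equation}
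Multiplying by $T$ and taking expectations,
\begin{equation}\label{eq:line}
\frac{\Cov(F,L)}{b-r}=\E[(S-s)T]\le(1-s)\,\E[ST]\le\Delta\,s(1-s).
\end{equation}
Since $f$ is concave and increasing, Jensen's inequality gives $\E[F]\le c$. Hence $s\le\frac{c-r}{b-r}$ and $s(1-s)\le\psi\big(\frac{c-r}{b-r}\big)$. Together with \eqref{eq:cov} and \eqref{eq:line}, this is \eqref{eq:Br}. The choice $r=0$ gives \eqref{eq:B0}. \hfill$\square$

\section{Proof of Corollary~\ref{cor:sharp}}\label{app:sharp}
Let $\sigma=(c-a)/(b-a)$. Since $c\le b$, we have $\sigma\le c/b$, and so
\[
B(a)=M\Delta(b-a)\psi(\sigma)\le M\Delta(b-a)\psi(c/b)=(1-a/b)B(0).
\]
As $a>0$ and $0<B(0)<\infty$, Theorem~\ref{thm:main} yields \eqref{eq:gap}.

The proof of \eqref{eq:Br} used the average constraint only through $\E[F]\le c$. The input on $\{0,A\}$ with $P(X=A)=\min\{\sigma,1/2\}$ satisfies $\E[F]\le c$, and it attains $B(a)$ by \eqref{eq:binary}. Finally, concavity gives $\sigma\ge\alpha/A$. So for $\alpha\ge A/2$ this input is equiprobable and has mean $A/2$, which proves the last two claims. \hfill$\square$

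\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}
Take any input on $[0,A]$ with mean $\alpha$, and put
\[
S=\frac{X}{X+d},\qquad s=\E[S]\in(0,1),\qquad v(x)=\log\Big(1+\frac{x}{A_{ne}}\Big),\qquad w(x)=\int_0^1\frac{du}{A_{ne}+ux}.
\]
On $[0,\infty)$, the function $v$ is concave, $w$ is convex, and $v(x)=xw(x)$. By \eqref{eq:ligand}, $F=a+(K/d)S$ and $L=\logit a+v(X)$. Also $(1-S)v(X)=d\,S\,w(X)$. Therefore \eqref{eq:cov} and the identity in \eqref{eq:split} give
\[
\frac{d}{MK}\,\U=\E[(S-s)v(X)]=\E[S\varphi(X)],\qquad \varphi=(1-s)v-s\,d\,w .
\]
The function $\varphi$ is concave. Jensen's inequality for the law of $X$ weighted by $S/s$ yields
\begin{equation}\label{eq:jensen}
\E[S\varphi(X)]\le s\,\varphi(t),\qquad t=\frac{\E[SX]}{s}\le A .
\end{equation}
Taking expectations in $S(X+d)=X$ gives $s(t+d)=\alpha$. Concavity of $x/(x+d)$ gives $s\le\alpha/(\alpha+d)$, so $t\ge\alpha$. Hence
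\[
s\,\varphi(t)=s\,v(t)\Big(1-\frac{s(t+d)}{t}\Big)=\frac{\alpha}{t+d}\Big(1-\frac{\alpha}{t}\Big)v(t).
\]
This bounds $\U$ by the right side of \eqref{eq:exact}.

Conversely, for any $t\in[\alpha,A]$, the input on $\{0,t\}$ with $P(X=t)=\alpha/t$ has mean $\alpha$. Its weighted law is the point mass at $t$, so \eqref{eq:jensen} holds with equality. The maximum over $t$ exists by continuity. \hfill$\square$

\end{document}
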